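# Which dimensions are lost? The spectrum of geometric memorization for the empirical score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achilli et al. conjectured that an overfitted diffusion model loses dimensions gradually, starting with the directions of largest variance. We determine the relevant spectra of the empirical score rigorously, up to $o(d)$ eigenvalues, at a fixed noise level $t$, with exponentially many samples in dimension $d\to\infty$. The data may be log-concave or a product of bounded blocks, under a fourth-moment bound. Around a point chosen independently of the training set, the spectra depend on an effective noise level $\tau\ge t$, which grows as the training set shrinks. For Gaussian data, the Normal Bundle estimator with $K\gg d$ independent probes behaves as conjectured: the number of singular values below the normal level falls from the full dimension to zero as $\tau/t$ goes from 2 to 3, and high variances go first. This is not a freezing of features, however. The Jacobian of the denoiser loses all but $o(d)$ dimensions as soon as $\tau/t$ stays above 1. The conjectured order comes from a noise-sensitive part of the score that no map with bounded Lipschitz constant can fit. For Gaussian data, the best such approximation loses dimensions in the opposite order.

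---

A diffusion model that fits its training objective exactly learns the empirical score and reproduces its training set. It is less clear what lies between this extreme and generalization. Ross et al. [4] describe memorization as a deficit in the dimension of the learned manifold. Achilli et al. [1] propose that the deficit builds up progressively, with high-variance features frozen first, and call this *geometric memorization*. Their evidence comes from spectral estimates of dimension, based on the Normal Bundle (NB) method [2] and on the theory of the true score [3]. Their explanation is a heuristic calculation of the mean and fluctuations of the empirical score.

That calculation uses the Random Energy Model (REM) [5], which also locates the collapse time of the empirical score [6–8]. Hunt, Kamb and Ganguli [10] express this threshold through mutual information for broad classes of data. Biroli and Mézard [9] describe the condensed phase of kernel density estimators, including its effective temperature and the statistics of its weights. These results concern scalar quantities, and do not say which directions are lost.

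Here we answer that question for the empirical score. We compute the NB matrix (Theorem 1), the Jacobian (Theorem 2) and the best smooth approximation of the denoiser (Theorem 3). The three objects lose dimensions in three different ways. The proofs use a concentration property of the posterior and need no explicit formula for the data distribution.

*Setting.* The training points $y^1,\dots,y^N$ are independent samples from a law $P$ on $\mathbb R^d$, with $\log N/d\to\alpha\in(0,\infty)$. The noise level $t>0$ is fixed. The empirical weights, denoiser and score are

$$
w_\mu(x)=\frac{e^{-|x-y^\mu|^2/2t}}{\sum_\nu e^{-|x-y^\nu|^2/2t}},\qquad \hat f(x)=\sum_\mu w_\mu(x)y^\mu,\qquad \hat s(x)=\frac{\hat f(x)-x}{t}.
$$

We write $\hat A=\nabla\hat f=I+t\nabla\hat s$. It equals the covariance of the training points under the weights, divided by $t$. Tangent directions correspond to eigenvalues of $\hat A$ that stay away from zero.

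The population posterior at noise level $s$ is $Q_{x,s}(dy)\propto e^{-|x-y|^2/2s}P(dy)$. Its mean is $f_s(x)$, and $A_s(x)=\nabla f_s(x)=\operatorname{Cov}(Q_{x,s})/s$.

A *probe* at a base point $x_0$ is $X=x_0+\sqrt t\,\xi$, with $\xi\sim\mathcal N(0,I)$. Except in Section 1.5, $x_0$ is deterministic; a held-out sample is covered by conditioning on it. Given $K$ independent probes, the NB matrix is

$$
M_K=\frac tK\sum_{j=1}^K\hat s(X_j)\hat s(X_j)^\top ,\qquad M=\mathbb E[M_K\mid\text{data}].
$$

The eigenvalues of $M_K$ are the normalized squared singular values of the matrix of scores. A direction normal to a linear manifold through $x_0$ has eigenvalue 1 in $M$. For fixed $\eta>0$, the *measured dimension* $n_\eta$ is the number of eigenvalues of $M_K$ below $1-\eta$.

The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. Constants $c,C>0$ do not depend on $d$.

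## 1. Results

### 1.1 The frozen noise level

We make two assumptions.

**(A1)** $\int|y-x_0|^4\,dP\le Cd^2$.

**(A2)** For each $T<\infty$ there is $\kappa$, independent of $d$, such that for all $x$, all $s\in[t,T]$ and all convex 1-Lipschitz $g$,

$$
Q_{x,s}\big(|g-Q_{x,s}g|\ge z\big)\le 2e^{-z^2/\kappa}\qquad(z\ge0).
$$

Assumption (A2) holds for every log-concave law, including the linear manifold model of [1]. It also holds for products of bounded blocks, which include curved manifolds such as tori (Section 3.1).

Define

$$
h(s)=\mathbb E\,\mathrm{KL}(Q_{X,s}\,\|\,P),\qquad \tau=\inf\{s\ge t:\ h(s)\le\log N\},\qquad r=\frac\tau t . \tag{1}
$$

In $h(s)$ the probe always has variance $t$. We call $\tau$ the *frozen noise level* and put $\bar A=\mathbb E A_\tau(X)$. For large training sets $r=1$. Once $\log N<h(t)$, the ratio $r$ exceeds 1 and grows as $N$ decreases.

The reason for this definition is that the training points carrying the weight behave like samples from $Q_{X,\tau}$ (Lemma 1). The heuristic of [1] draws them from $Q_{X,t}$.

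### 1.2 Spectrum of the Normal Bundle matrix

**Theorem 1.** *Under (A1) and (A2),*

$$
\mathbb E\|M_K-M_*\|_1\le o(d)+Cd\sqrt{d/K},
$$

*where*

$$
M_*=\frac1t\,\mathbb E\big[(f_\tau(X)-X)(f_\tau(X)-X)^\top\big]+(r-1)\bar A . \tag{2}
$$

*Moreover $M_*\succeq I-\bar A\big((3-r)I-\bar A\big)$. If $P$ is log-concave, then $M_*\preceq I-(2-r)\bar A+E$ for a positive semidefinite $E$ of rank at most one.*

The numbers 2 and 3 in these bounds do not depend on the data. They confine the loss of measured dimension to a common window.

**Corollary 1.** *Assume (A1), (A2) and $K/d\to\infty$. Let $a_1,\dots,a_d$ be the eigenvalues of $\bar A$. Then*

$$
n_\eta\le\#\{i:\ a_i(3-r-a_i)>\eta/2\}+o_P(d).
$$

*In particular $n_\eta=o_P(d)$ when $r\ge3$. If $P$ is log-concave, then also*

$$
n_\eta\ge\#\{i:\ (2-r)a_i>2\eta\}-o_P(d).
$$

For Gaussian data we obtain the whole curve. Let $P=\mathcal N(0,\operatorname{diag}(\sigma_i^2))$, with bounded variances whose empirical distribution converges to $\nu\ne\delta_0$. Let $|x_0|^2\le Cd$. Then

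$$
h(s)=\frac12\sum_i\left[\log\Big(1+\frac{\sigma_i^2}s\Big)-\frac{\sigma_i^2}{\sigma_i^2+s}+\frac{\sigma_i^2\,(t+x_{0,i}^2)}{(\sigma_i^2+s)^2}\right]. \tag{3}
$$

**Corollary 2.** *For these Gaussian data, $M_*$ is, up to a term of rank one, the diagonal matrix with entries*

$$
\lambda_i=(1-a_i)^2+(r-1)a_i,\qquad a_i=\frac{\sigma_i^2}{\sigma_i^2+\tau}. \tag{4}
$$

*Suppose $K/d\to\infty$ and $r$ converges, as it does when $x_0=0$. Denote the limit by $r$ again. Then $n_\eta/d$ converges in probability for all but countably many $\eta$. As $\eta\downarrow0$, its limit tends to $\nu\big((0,\sigma_c^2)\big)$, where*

$$
\sigma_c^2=\begin{cases}\infty,& r\le2,\\[2pt] \dfrac{t\,r(3-r)}{r-2},&2<r<3,\\[6pt] 0,& r\ge3.\end{cases} \tag{5}
$$

The cutoff $\sigma_c^2$ decreases continuously from $\infty$ to $0$ across the window. As the training set shrinks, the directions therefore leave the measured tangent space in decreasing order of variance. This proves the conjectured phenomenon for this estimator.

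Consider two blocks with $\sigma_1^2>\sigma_2^2>0$, whose dimensions $m_1,m_2$ are proportional to $d$. Then the measured dimension passes through the value $m_2$. This is the position of the additional gap reported in [1], which the true score does not produce.

### 1.3 Spectral analysis of the empirical Jacobian

One might conclude that the model keeps its tangent directions until $r=2$. It does not.

Given the data and $X$, draw an index $J$ with probabilities $w_\mu(X)$. We call $Y=y^J$ the *retrieved point* and $W=w_J(X)$ its weight.

**Theorem 2.** *Assume (A1) and (A2). Then $\mathbb E\operatorname{tr}\hat A(X)=\operatorname{tr}\bar A+o(d)$, and the following hold.*

*(i) If $h(t)\le\log N-cd$, then $\mathbb E\|\hat A(X)-A_t(X)\|_1=o(d)$.*

*(ii) If $\liminf r>1$, then for every sequence $\ell\to\infty$, however slow, the eigenvalues of $\hat A(X)$ beyond the $\ell$ largest have expected sum $o(d)$.*

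*(iii) If $r\to1/\theta$ with $\theta\in(0,1)$, and $\operatorname{tr}\bar A\ge cd$, then $W$ converges in law to $\mathrm{Beta}(1-\theta,\theta)$.*

In case (ii), only $o(d)$ eigenvalues exceed any fixed positive level, and a few very large eigenvalues carry the trace. Part (iii) is the REM law for the weights, described in [9]. Here it is derived from (A1) and (A2), and it is the input to (ii).

The table compares the two measurements for Gaussian data with $m$ nonzero variances and $x_0=0$. Inequalities hold with margins of order $d$. Dimensions are given up to $o(d)$, with $\eta\downarrow0$ after $d\to\infty$.

| Training set size | Dimension from the Jacobian | NB dimension |
|---|---|---|
| $\log N>h(t)$ | $m$ | $m$ |
| $h(2t)<\log N<h(t)$ | $0$ | $m$ |
| $h(3t)<\log N<h(2t)$ | $0$ | $\#\{i:0<\sigma_i^2<\sigma_c^2\}$ |
| $\log N<h(3t)$ | $0$ | $0$ |

The entire gradual decline takes place after the Jacobian has collapsed.

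### 1.4 The smooth part of the denoiser

The next theorem identifies the two terms of (2).

**Theorem 3.** *Assume (A1) and (A2), and fix $\Lambda$. Let $\varphi:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz, possibly dependent on the training set, with $\mathbb E|\varphi(X)-x_0|^2\le Cd$. Then*

$$
\mathbb E|\varphi(X)-\hat f(X)|^2=\mathbb E|\varphi(X)-f_\tau(X)|^2+(\tau-t)\operatorname{tr}\bar A+o(d).
$$

The map $f_\tau$ is itself Lipschitz, with a constant independent of $d$. For $\Lambda$ at least this constant, it is therefore the best $\Lambda$-Lipschitz approximation of $\hat f$ under the probe law. Any near-optimal approximation is within $o(d)$ of it in mean square. The remainder $\hat f-f_\tau$ arises because different probes retrieve different training points.

For Gaussian data, the score $(f_\tau(x)-x)/t$ has NB eigenvalues $(1-a_i)^2$, up to rank one. They rise as $N$ decreases, and the *low*-variance directions cross any threshold first. The high-variance order in (5) is thus due entirely to the term $(r-1)a_i$.

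Nor are the directions lost first frozen. At $x_0=0$, the second moment of $\hat f(X)$ over probes is $t\bar A^2+(\tau-t)\bar A$, up to $o(d)$ in trace norm (Section 3.2.3). They are the directions in which the output of the denoiser varies most.

### 1.5 Base points in the training set

At time $t$, the exact reverse process is distributed as a probe at a random training point. There the gradual stage is absent. The threshold below is the known one [7, 8, 10]; we record what it implies for the spectra.

**Proposition 1.** *Let $P$ be log-concave with $\int|y|^4dP\le Cd^2$, and take $x_0=y^1$. Let $I_t$ be the mutual information between $y^1$ and $X$.*

*(i) If $I_t\ge\log N+cd$, then $\|M-I\|_1$ and $\|\hat A(X)\|_1$ are $o_P(d)$.*

*(ii) If $I_t\le\log N-cd$, then $M$ and $\hat A(X)$ are within $o_P(d)$, in trace norm, of the same matrices for the true score.*

## 2. Discussion

Geometric memorization, as posed in [1], combines two claims: the measured dimension falls gradually with high variances first, and this happens because those features are memorized first. For the empirical score of Gaussian data, and the estimator studied here, the first claim is true and has the exact form (5). The second is false. The tangent space disappears at a single earlier threshold, and the later decline measures switching between training points.

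A falling NB dimension at held-out points is therefore not, by itself, evidence that particular features have been copied. The Jacobian spectrum at the same probes separates the two situations.

The results have the following limits.

- They are asymptotic, with exponential $N$ and fixed $t$, and they do not resolve $o(d)$ exceptional eigenvalues.
- The NB spectrum is determined when $K/d$ is large. The variant in [1] uses exactly $d$ orthogonalized probes. It is not covered, and its spectrum need not be the same.
- We read the dimension against the normal level, and not from the largest gap.
- Theorem 3 constrains smooth models, but does not assert that training finds the best approximation under the probe law. The experiments on trained networks in [1] may involve further mechanisms.

## 3. Methods

### 3.1 Data models

If $P$ is log-concave, then $Q_{x,s}$ is $1/s$-strongly log-concave on the affine hull of the support. Every 1-Lipschitz function then deviates from its mean by $z$ with probability at most $2e^{-z^2/2s}$ [14], which gives (A2). The Brascamp–Lieb inequality [16] gives $0\preceq A_s(x)\preceq I$.

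Suppose instead that, in some orthonormal frame, $P$ is a product of blocks whose supports have diameter at most $C$. Then so is $Q_{x,s}$. By Talagrand's convex distance inequality [15], a convex 1-Lipschitz function deviates from its median by $z$ with probability at most $4e^{-z^2/4C^2}$. This gives (A2) after a change of constants.

### 3.2 Theory details

Translate so that $x_0=0$. Write $f=f_\tau$, $A=A_\tau$ and $Q_x=Q_{x,\tau}$. Throughout, $d$ is large, and $c,C$ do not depend on the small parameter $\varepsilon$ introduced below.

We use Gaussian integration by parts, the Gaussian Poincaré inequality $\operatorname{Var}G(\xi)\le\mathbb E|\nabla G|^2$, and the Efron–Stein inequality. The last states that $\operatorname{Var}U\le\sum_\mu\mathbb E(U-U_\mu)^2$ whenever $U_\mu$ does not depend on $y^\mu$ [17].

#### 3.2.1 Preliminary estimates

Fix $x$ and put $b=1/s$. Let $H(y)=|x-y|^2/2$, $e=Q_{x,s}H$, $k=\mathrm{KL}(Q_{x,s}\|P)$ and $L=dQ_{x,s}/dP$. Direct calculation gives

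$$
\log L=k-b(H-e),\qquad \partial_be=-\operatorname{Var}H,\qquad \partial_bk=b\operatorname{Var}H . \tag{6}
$$

Jensen's inequality gives $k\le b\int H\,dP$. Hence $h$ is continuous and nonincreasing, with $h(s)\le Cd/s$. It follows that $\tau\le C$, and that $h(\tau)=\log N$ whenever $\tau>t$.

Since $e\le\int H\,dP$, we have $Q_{x,s}|y|^2\le C(d+|x|^2)$. If primes refer to a level $s'\ge s$, then (6) gives

$$
0\le e'-e\le s'(k-k'). \tag{7}
$$

From now on $s$ lies in a fixed interval $[t,T]$. Applying (A2) to linear functions gives $\|A_s(x)\|\le C$.

Consider $F(y)=y^\top By+v\cdot y+\text{const}$, with $B$ symmetric, $\|B\|\le C$ and $|v|\le C(\sqrt d+|x|)$. Write $B=B_+-B_-$ with $B_\pm\succeq0$, and apply (A2) to $|B_\pm^{1/2}y|$ and to $v\cdot y$. Under $Q_{x,s}$ this gives

$$
\operatorname{Var}F\le C(d+|x|^2),\qquad Q_{x,s}\big(|F-Q_{x,s}F|>\delta d\big)\le Ce^{-c\delta^2d}. \tag{8}
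$$

The second bound holds for $|x|^2\le2td$ and $\delta\in(0,1]$.

Differentiating in $x$ gives

$$
\nabla k=-b^2\operatorname{Cov}(H,y),\qquad \nabla\operatorname{tr}A_s=b^2\operatorname{Cov}(|y-f_s(x)|^2,y).
$$

By Cauchy–Schwarz and (8), both gradients have squared norm at most $C(d+|x|^2)$. The gradient of $\xi\cdot f(X)$ in $\xi$ is $f(X)+\sqrt tA(X)\xi$. The Poincaré inequality therefore gives

$$
\operatorname{Var}k(X,s)+\operatorname{Var}\operatorname{tr}A(X)+\operatorname{Var}\big(\xi\cdot f(X)\big)\le Cd . \tag{9}
$$

Integration by parts gives $\mathbb E\,\xi\cdot f(X)=\sqrt t\operatorname{tr}\bar A$.

Finally, the points with $H>H(y^1)+t\log N+z$ have total weight at most $e^{-z/t}$. With (A1), this yields

$$
\mathbb E|Y|^4\le Cd^2. \tag{10}
$$

Along any subsequence we can extract a further one on which $r$ and $\operatorname{tr}\bar A/d$ converge. We may thus assume that they converge. We call the sequence *degenerate* if $\operatorname{tr}\bar A=o(d)$.

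#### 3.2.2 The law of the retrieved point

In random source coding, the best-matching codeword is known to follow a tilted law [11]. Lemma 1 is a pointwise version of this idea for the weights.

Fix $\varepsilon\in(0,\alpha/10)$. If $h(\tau)\le\log N-4\varepsilon d$, put $\tau'=\tau$. Otherwise choose $\tau'>\tau$ with $h(\tau')=\log N-4\varepsilon d$. In both cases

$$
\tau'\le C,\qquad h(\tau')\le\log N-4\varepsilon d,\qquad h(\tau)-h(\tau')\le4\varepsilon d .
$$

Let $G_\varepsilon$ be the set of $\xi$ such that $|\xi|^2\le2d$ and each of $k(X,\tau)$, $k(X,\tau')$ and $\xi\cdot f(X)$ is within $\varepsilon d$ of its mean. This set does not depend on the data. By (9), its probability tends to 1.

**Lemma 1.** *There is $C_0$, independent of $\varepsilon$, with the following property. Fix $\xi\in G_\varepsilon$ and let $L=dQ_X/dP$. With probability at least $1-\exp(-e^{\varepsilon d})$ over the data,*

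$$
\sum_\mu L(y^\mu)\ge Ne^{-C_0\varepsilon d}\qquad\text{and}\qquad w_\mu(X)\le e^{C_0\varepsilon d}\,\frac{L(y^\mu)}N\quad\text{for all }\mu .
$$

*Proof.* Unprimed quantities refer to $\tau$ and primed ones to $\tau'$. Let $S=\{y:|H(y)-e'|\le\tau'\varepsilon d\}$. By (8), $Q_{X,\tau'}(S)\ge1/2$. By (6), $\log L'\le k'+\varepsilon d$ on $S$. Since $k'\le\log N-3\varepsilon d$,

$$
NP(S)\ge\tfrac12Ne^{-k'-\varepsilon d}\ge\tfrac12e^{2\varepsilon d}.
$$

By Chernoff's bound, $S$ contains at least $NP(S)/2$ training points, except with probability $\exp(-NP(S)/8)\le\exp(-e^{\varepsilon d})$. Assume that it does.

We have $0\le k-k'\le6\varepsilon d$. By (7), $H\le e+7\tau'\varepsilon d$ on $S$, so $L\ge e^{k-C\varepsilon d}$ on $S$. Summing over the training points in $S$ gives the first claim.

If $\tau=t$, then $w_\mu=L(y^\mu)/\sum_\nu L(y^\nu)$, and the second claim follows. If $\tau>t$, pick $y^\nu\in S$. Then

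$$
w_\mu\le\min\Big\{1,\big(L(y^\mu)/L(y^\nu)\big)^r\Big\}\le\frac{L(y^\mu)}{L(y^\nu)}\le L(y^\mu)\,e^{-k+C\varepsilon d}.
$$

In this case $h(\tau)=\log N$, so $k\ge\log N-\varepsilon d$, which finishes the proof. ∎

Let $X'=\sqrt t\,\xi'$ be a second probe, possibly correlated with $X$ or equal to it. The pair is independent of the data. Retrieve $Y'=y^{J'}$ from $X'$, conditionally independently of $J$. For $\xi,\xi'\in G_\varepsilon$ and Borel sets $S_1,S_2$, Lemma 1 and the independence of distinct training points give

$$
\mathbb P(Y\in S_1\mid\xi)\le e^{C_0\varepsilon d}Q_X(S_1)+\exp(-e^{\varepsilon d}), \tag{11}
$$

$$
\mathbb P\big((Y,Y')\in S_2,\ J\ne J'\mid\xi,\xi'\big)\le e^{2C_0\varepsilon d}(Q_X\otimes Q_{X'})(S_2)+2\exp(-e^{\varepsilon d}). \tag{12}
$$

Put $u=Y-f(X)$ and $u'=Y'-f(X')$.

**Lemma 2.** *(a) Let $F_x$ be a quadratic function as in (8), with coefficients that may depend on $x$. Then $\mathbb E|F_X(Y)-Q_XF_X|=o(d)$, uniformly over such families.*

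*(b) $\mathbb E\big[|u\cdot u'|\,1_{J\ne J'}\big]=o(d)$.*

*Proof.* Fix $\delta\in(0,1)$ and let $\xi,\xi'\in G_\varepsilon$. Under $Q_X$, the variable in (a) exceeds $\delta d$ with probability at most $Ce^{-c\delta^2d}$, by (8).

The same bound holds for $|u\cdot u'|$ under $Q_X\otimes Q_{X'}$. Indeed, by (A2), $|u'|\le C\sqrt d$ except with probability $Ce^{-cd}$. Given $u'$, the product is a centered linear function of $Y$.

Choose $\varepsilon$ with $4C_0\varepsilon<c\delta^2$. By (11) and (12), the variables in (a) and (b) exceed $\delta d$ with probability $o(1)$. By (10), their second moments are $O(d^2)$. Their expectations are thus at most $\delta d+o(d)$, and $\delta$ is arbitrary. ∎

We record two consequences. Lemma 2(a) and (9) give

$$
\mathbb E|u\cdot\xi|=o(d),\qquad \mathbb E\big|\,|u|^2-\tau\operatorname{tr}\bar A\,\big|=o(d). \tag{13}
$$

Integration by parts gives $\sqrt t\,\mathbb E\operatorname{tr}\hat A(X)=\mathbb E\,\xi\cdot Y$. Also $\mathbb E|u|^2=t\,\mathbb E\operatorname{tr}\hat A+\mathbb E|\hat f-f|^2$. Hence

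$$
\mathbb E\operatorname{tr}\hat A(X)=\operatorname{tr}\bar A+o(d),\qquad \mathbb E|\hat f(X)-f(X)|^2=(\tau-t)\operatorname{tr}\bar A+o(d). \tag{14}
$$

The next lemma says that different probes retrieve different points. It is a form of the chaos property of disordered systems [13].

**Lemma 3.** *Suppose the sequence is not degenerate. Fix $\rho\in[0,1)$ and let $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\zeta$, with $\zeta$ an independent standard Gaussian vector. For all small enough $\varepsilon$, the probability $\mathbb P(\xi,\xi'\in G_\varepsilon,\ J=J')$ is exponentially small in $d$.*

*Proof.* Put $\Delta=\sqrt t\operatorname{tr}\bar A$ and $\gamma=(1-\rho)\Delta/4$. Both are of order $d$. For a large constant $R$, let

$$
S_\xi=\{y:\ |y|\le R\sqrt d,\ \ |\xi\cdot y-\Delta|\le\gamma\}.
$$

If $\varepsilon d\le\gamma/2$ and $\xi\in G_\varepsilon$, then (8) gives $Q_X(S_\xi^c)\le Ce^{-c_\rho d}$, with $c_\rho>0$ independent of $\varepsilon$. For small $\varepsilon$, (11) shows that $\{\xi\in G_\varepsilon,\,Y\notin S_\xi\}$ is exponentially unlikely. The same holds for the second probe.

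If $Y=Y'\in S_\xi\cap S_{\xi'}$, then

$$
\sqrt{1-\rho^2}\,\zeta\cdot Y\ge(\Delta-\gamma)-\rho(\Delta+\gamma)\ge2\gamma .
$$

The vector $\zeta$ is independent of $Y$, and $|Y|\le R\sqrt d$ on this event. Its probability is therefore at most $\exp(-2\gamma^2/R^2d)$. ∎

The last lemma passes from averages over training sets to a single training set.

**Lemma 4.** *Let $\pi$ be a deterministic measure of mass at most 1, and $\Phi(x,y)$ a matrix with $\|\Phi\|_F\le D$. Put $U=\int\sum_\mu w_\mu(x)\Phi(x,y^\mu)\,\pi(dx)$. Then*

$$
\mathbb E\|U-\mathbb EU\|_F^2\le4D^2\,\mathbb E\sum_\mu\Big(\int w_\mu\,d\pi\Big)^2 .
$$

*Proof.* Deleting $y^\mu$ changes the weighted average at $x$ by $w_\mu(x)$ times the difference between $\Phi(x,y^\mu)$ and the weighted average over the other points. So it changes $U$ by at most $2D\int w_\mu\,d\pi$ in Frobenius norm. Apply Efron–Stein to each entry. ∎

#### 3.2.3 Analysis of the Normal Bundle matrix

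*Proof of Theorem 1.* Let $Z=(X,Y)\in\mathbb R^{2d}$ and $\Gamma=\mathbb E[ZZ^\top\mid\text{data}]$. Let $\Gamma_*$ be the second moment of $Z$ when $Y$ is instead drawn from $Q_X$. We first show that

$$
\mathbb E\|\Gamma-\Gamma_*\|_1=o(d). \tag{15}
$$

Suppose the sequence is not degenerate. There is a deterministic symmetric $B$, with $\|B\|\le1$, such that $\|\mathbb E\Gamma-\Gamma_*\|_1=\operatorname{tr}B(\mathbb E\Gamma-\Gamma_*)$. This is $o(d)$ by Lemma 2(a), applied to $Z^\top BZ$.

Let $\Gamma'$ be defined like $\Gamma$, with the indicator of $\{\xi\in G_\varepsilon,\ |Y|\le R\sqrt d\}$ inserted. For large $R$ this event has probability tending to 1, by Lemma 2(a). So (10) gives $\mathbb E\|\Gamma-\Gamma'\|_1=o(d)$.

Apply Lemma 4 to $\Gamma'$, with $D=Cd$ and $\pi$ the probe law restricted to $G_\varepsilon$. The expectation on its right side is the probability in Lemma 3, with $\rho=0$. Hence $\mathbb E\|\Gamma'-\mathbb E\Gamma'\|_F^2$ is exponentially small. Since $\|\cdot\|_1\le\sqrt{2d}\,\|\cdot\|_F$, this proves (15).

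In the degenerate case put $\bar y=\mathbb Ef(X)$. By the Poincaré inequality,

$$
\mathbb E\,Q_X|y-\bar y|^2\le\tau\operatorname{tr}\bar A+t\,\mathbb E\operatorname{tr}A(X)^2=o(d).
$$

Lemma 2(a) then gives $\mathbb E|Y-\bar y|^2=o(d)$. So both $\Gamma$ and $\Gamma_*$ are within $o(d)$ of the second moment of $(X,\bar y)$, in expected trace norm. Again (15) holds.

Next we express $M$ through $\Gamma$. Given $X$ and the data, $Y$ has mean $\hat f(X)$ and covariance $t\hat A(X)$. Integration by parts gives $\mathbb E[YX^\top\mid\text{data}]=t\,\mathbb E[\hat A(X)\mid\text{data}]$. Therefore, exactly,

$$
tM=\mathbb E\big[(Y-X)(Y-X)^\top-YX^\top\ \big|\ \text{data}\big]. \tag{16}
$$

The right side is a linear function of $\Gamma$, bounded in trace norm. If $Y$ is drawn from $Q_X$, it equals

$$
\mathbb E\big[(f(X)-X)(f(X)-X)^\top\big]+\tau\bar A-t\bar A=tM_* .
$$

So $\mathbb E\|M-M_*\|_1=o(d)$. The same calculation, applied to $YY^\top-YX^\top$, shows that $\mathbb E[\hat f\hat f^\top\mid\text{data}]$ is within $o(d)$ of $\mathbb E[ff^\top]+(\tau-t)\bar A$. This is the fact used in Section 1.4.

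The probes are independent given the data. By (10), $\mathbb E\|M_K-M\|_F^2\le Cd^2/K$, which gives the term $Cd\sqrt{d/K}$.

For the two matrix bounds, let $q=(f(X)-X)/\sqrt t$. Then $\nabla_\xi q=A(X)-I$, and

$$
M_*=(\mathbb Eq)(\mathbb Eq)^\top+\operatorname{Cov}q+(r-1)\bar A .
$$

Projection onto linear functions of $\xi$ and the Poincaré inequality give

$$
(I-\bar A)^2\preceq\operatorname{Cov}q\preceq\mathbb E(I-A(X))^2 .
$$

The left inequality yields the lower bound. For log-concave $P$ we have $(I-A)^2\preceq I-A$, which yields the upper bound. ∎

*Proof of Corollaries 1 and 2.* Lidskii's inequality bounds the sum of absolute differences between the ordered eigenvalues of $M_K$ and $M_*$ by $\|M_K-M_*\|_1$. So only $o_P(d)$ of these differences exceed $\eta/2$. Corollary 1 follows from the two matrix bounds, since a term of rank one changes an eigenvalue count by at most one.

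For Gaussian data, $Q_{x,\tau}$ has independent coordinates $\mathcal N(a_ix_i,a_i\tau)$, and similarly at other noise levels. This gives (3) and (4). When $x_0=0$, the function $h/d$ converges to a continuous, strictly decreasing limit, so $r$ converges.

The spectral distribution of $M_K$ thus converges in probability to the image of $\nu$ under (4). Finally, $\lambda_i=1-a_i(3-r-a_i)$ is below 1 exactly when $0<a_i<3-r$. Solving for $\sigma_i^2$ gives (5). ∎

#### 3.2.4 Analysis of the empirical Jacobian

*Proof of Theorem 2.* The statement about the trace is (14). Put $u_\mu=y^\mu-f(X)$ and $V=\sum_\mu w_\mu u_\mu u_\mu^\top$. Then

$$
t\hat A=V-(\hat f-f)(\hat f-f)^\top. \tag{17}
$$

*(i)* Here $\tau=t$. By (14), the last term of (17) has expected trace $o(d)$.

Write the assumed margin as $c_1d$ and let $\xi\in G_\varepsilon$, with $\varepsilon$ small. By (6), (8) and (11), we have $\log L(Y)\le\log N-c_1d/2$ except with exponentially small probability. By Lemma 1, $\mathbb E[\sum_\mu w_\mu^2\mid\xi]=\mathbb E[W\mid\xi]$ is exponentially small, uniformly on $G_\varepsilon$.

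Apply Lemma 4 with $\pi=\delta_X$, truncating at $|u_\mu|\le R\sqrt d$ as in the previous proof. This gives $\mathbb E\|V-\mathbb E[V\mid X]\|_1=o(d)$.

Now apply Lemma 2(a) to $(y-f(x))^\top B(x)(y-f(x))$, where $B(x)$ is the matrix sign of $\mathbb E[V\mid X=x]-tA(x)$. This gives $\mathbb E\|\mathbb E[V\mid X]-tA(X)\|_1=o(d)$, and (i) follows.

*(iii)* We integrate by parts, in the manner of Ghirlanda and Guerra [12]. Fix an integer $p\ge0$ and consider the vector field $\sum_\mu w_\mu^{p+1}u_\mu$. We have

$$
\nabla_\xi w_\mu=\frac{w_\mu(y^\mu-\hat f)}{\sqrt t},\qquad \operatorname{div}_\xi u_\mu=-\sqrt t\operatorname{tr}A(X).
$$

Therefore

$$
\sqrt t\,\mathbb E[W^p\,u\cdot\xi]=(p+1)\,\mathbb E\big[W^p\,u\cdot(Y-\hat f)\big]-t\,\mathbb E[W^p\operatorname{tr}A(X)] .
$$

The left side is $o(d)$ by (13). On the right, substitute

$$
Y-\hat f=(1-W)u-\sum_{\nu\ne J}w_\nu u_\nu .
$$

The sum contributes $o(d)$, by Lemma 2(b) with $X'=X$. Using (9) and (13), and dividing by $\tau\operatorname{tr}\bar A\ge cd$, we get

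$$
(p+1)\,\mathbb E[W^p(1-W)]=\theta\,\mathbb EW^p+o(1).
$$

By induction, $\mathbb EW^p\to\prod_{j=1}^p(1-\theta/j)$. These are the moments of $\mathrm{Beta}(1-\theta,\theta)$, and a law on $[0,1]$ is determined by its moments.

*(ii)* In the degenerate case the whole trace is $o(d)$. Otherwise (iii) applies. At most $\ell$ weights are $\ge1/\ell$, and their terms in $V$ form a matrix of rank at most $\ell$. By (17), the eigenvalues of $t\hat A$ beyond the $\ell$ largest sum to at most $\sum_{\mu:\,w_\mu<1/\ell}w_\mu|u_\mu|^2$. The expectation of this bound is

$$
\mathbb E\big[|u|^2\,1_{W<1/\ell}\big]\le Cd\,\sqrt{\mathbb P(W<1/\ell)} .
$$

This is $o(d)$, because the Beta law has no atom at zero. ∎

#### 3.2.5 Smooth approximation and training points

*Proof of Theorem 3.* Regard $g=\hat f-f$ and $\psi=\varphi-f$ as functions of $\xi$. By (14), it suffices to show that $\mathbb E\,\psi\cdot g=o(d)$.

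For $\rho\in(0,1)$, define the self-adjoint contraction $T_\rho g(\xi)=\mathbb E_\zeta\,g(\rho\xi+\sqrt{1-\rho^2}\,\zeta)$. Taking two probes with correlation $\rho^2$,

$$
\mathbb E|T_\rho g|^2=\mathbb E\,g(\xi)\cdot g(\xi')=\mathbb E\,u\cdot u'=o(d).
$$

In the nondegenerate case, the last step uses Lemma 2(b) on $\{J\ne J'\}$, and Lemma 3 with (10) on $\{J=J'\}$. In the degenerate case, $\mathbb E|g|^2=o(d)$ already by (14).

The function $\psi$ has a bounded Lipschitz constant, so $\mathbb E|\psi-T_\rho\psi|^2\le C(1-\rho)d$. Hence

$$
|\mathbb E\,\psi\cdot g|\le|\mathbb E(\psi-T_\rho\psi)\cdot g|+|\mathbb E\,\psi\cdot T_\rho g|\le C\sqrt{1-\rho}\;d+o(d).
$$

Let $d\to\infty$ and then $\rho\uparrow1$. ∎

*Proof of Proposition 1.* Let $L=dQ_{X,t}/dP$ and $\iota=\log L(y^1)$, so that $\mathbb E\iota=I_t$. Up to a constant, $\iota=-|\xi|^2/2-\log p_t(X)$, where $p_t$ is the density of $X$. This density is log-concave, so $\operatorname{Var}\log p_t(X)\le d$ by [18]. Hence $\operatorname{Var}\iota\le Cd$. Moreover,

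$$
w_1=\frac{e^\iota}{e^\iota+\sum_{\mu\ge2}L(y^\mu)} .
$$

(i) The sum has mean $N-1$, so $w_1\to1$ in probability by Markov's inequality. The fourth-moment bound (10) holds here by the same argument, and gives $\mathbb E|Y-y^1|^2=o(d)$. Thus $\mathbb E\operatorname{tr}\hat A=o(d)$ and $\mathbb E|\sqrt t\,\hat s(X)+\xi|^2=o(d)$, which proves both claims.

(ii) At the base point $y^1$ we have $h(t)=\mathbb E\big[\mathbb E[\iota\mid X]\mid y^1\big]$. This has mean $I_t$ and variance $O(d)$. With probability arbitrarily close to 1, the base point therefore satisfies (A1) with a large constant, and $h(t)\le\log N-cd/2$.

Condition on such a base point. Lemma 1, applied to the other $N-1$ points with small $\varepsilon$, shows that $w_1\to0$ in probability. The points retrieved with and without $y^1$ can then be coupled to agree with probability $1-o(1)$. By the fourth-moment bound, deleting $y^1$ changes $M$ and $\hat A(X)$ by $o_P(d)$ in trace norm. Theorems 1 and 2(i), with $\tau=t$, finish the proof. ∎

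## References

1. B. Achilli, E. Ventura, G. Silvestri, B. Pham, G. Raya, D. Krotov, C. Lucibello, L. Ambrogioni. Losing dimensions: Geometric memorization in generative diffusion. arXiv:2410.08727.
2. J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. ICML, 2024.
3. E. Ventura, B. Achilli, G. Silvestri, C. Lucibello, L. Ambrogioni. Manifolds, random matrices and spectral gaps: The geometric phases of generative diffusion. ICLR, 2025.
4. B. L. Ross et al. A geometric framework for understanding memorization in generative models. ICLR, 2025.
5. B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
6. C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132, 2024.
7. G. Biroli, T. Bonnaire, V. De Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications* 15, 2024.
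8. B. Achilli, L. Ambrogioni, C. Lucibello, M. Mézard, E. Ventura. Memorization and generalization in generative diffusion under the manifold hypothesis. *J. Stat. Mech.*, 2025.
9. G. Biroli, M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807.
10. H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
11. A. Dembo, I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory* 48, 2002.
12. S. Ghirlanda, F. Guerra. General properties of overlap probability distributions in disordered spin systems. *J. Phys. A* 31, 1998.
13. S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.
14. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
15. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
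16. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
17. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
18. M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.
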